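\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\err}{\operatorname{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{Anchor: Gradient Compression That Competes with Hindsight\\ under Fluctuating Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandwidth-aware training must fit each message into the bits that the link carries in that round. We ask how close an online compressor can come to the best sequence of error-feedback messages, chosen with knowledge of all gradients and of the whole bandwidth trace. We introduce Anchor, a code that applies to every message format and needs no bandwidth estimate. With $1+\eps$ times the bits in each round, its total squared error is within a factor of the hindsight optimum that depends only on $\eps$ and on a fluctuation index of the trace. The factor is $O(\eps^{-8})$ on sinusoidal traces of any amplitude and frequency, and on every trace if step sizes are proportional to bandwidth. We also prove a lower bound for every trace and characterize, up to logarithms, the traces on which hindsight can be matched.
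\end{abstract}

\section{Introduction}
On a shared network, the number of bits that a worker can send during one training step keeps changing. Kimad, by Xin et al.~\cite{kimad}, estimates the bandwidth and turns the estimate into a budget $c_k$ for round $k$. Its extension Kimad+ divides this budget among the layers so as to minimize the compression error of that round.

Convergence, however, is controlled by the error summed over the run. Under error feedback a message remains in the receiver's estimate, so the best message now depends on future gradients and future bandwidth. The problem behind Kimad+ is therefore to \emph{minimize the total error subject to a separate budget in every round}. Solving it one round at a time can slow training by a polynomial factor (Section~\ref{sec:quad}).

The separate budgets are the main difficulty. A sender with one budget for the whole run can wait until a change in the gradient proves to be lasting and then describe it in a burst. On a real link, unused bits are lost. A sender that has misread the stream must repair old mistakes while keeping up with new gradients, possibly just as the bandwidth falls. We show that a small margin of bandwidth is enough to do this.

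Our contributions are the following.
\begin{itemize}
\item We design Anchor, which competes with the hindsight optimum of any message format using $1+\eps$ times its bits \emph{in every round} (Theorem~\ref{thm:main}). The competitive ratio does not depend on the dimension, the compression ratio or the format. It depends on the trace and the horizon only through one index. The link may cut each transmission at an unannounced point.
\item We prove a lower bound for every trace, valid for all online encoders and decoders (Theorem~\ref{thm:lower}). A deterministic code, Pyramid, shows that this is the only obstruction, up to logarithms (Theorem~\ref{thm:pyr}).
\item We derive a nonconvex convergence rate governed by how well the gradient stream could have been compressed in hindsight (Theorem~\ref{thm:conv}).
\item We evaluate the bounds on the bandwidth pattern used to test Kimad. There the price of not knowing the future stays bounded however large the oscillation is (Corollary~\ref{cor:main}).
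\end{itemize}
Anchor establishes what is possible in bits, and its running time is exponential. Pyramid is efficient for sparsification.

\section{Background and Related Work}
\subsection{Data Parallelism}
Workers $m=1,\dots,M$ and a server minimize $f=\sum_m w_mf_m$ over $\R^d$, where $w_m\ge0$ and $\sum_m w_m=1$. In round $k$, worker $m$ computes an update $u_m^k$, the server forms an estimate $\hat u_m^k$ from what it has received, and
\begin{equation}\label{eq:step}
x^{k+1}=x^k-\gamma_k\sum_m w_m\hat u_m^k .
\end{equation}

\subsection{Gradient Compression and Error Feedback}
In EF21~\cite{ef21}, the receiver adds each message to its estimate. Classical error feedback~\cite{seide} has the same form, with the running sum of scaled gradients as the vector being estimated. The usual analyses describe a compressor by a worst-case one-step inequality~\cite{ef21,3pc}, and that theory is now very precise~\cite{tight}. The theorem in~\cite{kimad} uses one contraction constant per layer for all rounds, so on a fluctuating link it is governed by the worst round.

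\paragraph{Adaptive compression.}
L-GreCo~\cite{lgreco} and Kimad+ allocate compression across layers by a knapsack computation. Predictive coding~\cite{edin} exploits correlation between successive gradients. The closest formulation to ours is that of Sahu et al.~\cite{sahu}, who propose the total error as the objective. They regard the problem with feedback as intractable, and solve a version with fixed, uncoupled vectors and one budget for the whole run. We keep the coupling between messages and impose a budget in each round.

\subsection{Online Coding}
Zero-delay coding of individual sequences~\cite{linder,weissman} obtains additive regret against scalar quantizers or finite families of limited-delay codes. Our benchmark has an encoder with unlimited lookahead. Yi and Zhang~\cite{yi} compare online and offline tracking by the number of messages needed for a fixed tolerance. Giving the online algorithm a slightly faster resource is an idea from scheduling~\cite{speed}.

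\subsection{Bandwidth Monitoring}
DC2~\cite{dc2} and Kimad choose the message size from network measurements. Minimax running times have been studied for fixed heterogeneous links~\cite{shadow,tyurin26} and for varying computation speeds~\cite{tyurin24}. Those results concern the hardest function in a class, whereas ours hold for each gradient stream.

\section{Methodology}
We study one link, which may be an uplink or a downlink. The sender sees $u^1,\dots,u^K\in\R^d$, one per round. Both ends share an initial estimate, which we translate to $0$, and know the step size $\gamma_k>0$ when round $k$ starts. The \textbf{trace} is a sequence of positive integer budgets $c_1,\dots,c_K$. For a set $S$ of rounds, write $c(S)=\sum_{k\in S}c_k$ and $\gamma(S)=\sum_{k\in S}\gamma_k$. Let $\Gamma=\gamma([1,K])$. Logarithms are to base two.

A \textbf{format} is a sequence of finite sets $\cM_k\subset\R^d$, fixed in advance, each with a prefix-free binary encoding. The length of $\mu\in\cM_k$ is $|\mu|$, and we assume that some message fits in each budget. Sparse, quantized and low-rank messages in finite precision are formats, as is any layer-wise combination of them. A \textbf{reference path} is a sequence
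\[
h^k=\mu^1+\dots+\mu^k,\qquad \mu^i\in\cM_i,\quad |\mu^i|\le c_i .
\]
The hindsight optimum is
\[
\OPT=\min_{h}\err(h),\qquad \err(h)=\sum_{k=1}^K\gamma_k\norm{h^k-u^k}^2,
\]
where the minimum is over reference paths. Every rule for selecting compressors within the budgets in Kimad produces a reference path, even a rule that knows the future.

An \textbf{online code of speed $\sigma$} sends $\lfloor\sigma c_k\rfloor$ bits in round $k$, without seeing later inputs. The receiver then outputs $\hat u^k$. The code is \textbf{rateless} if the sender learns $c_k$ only after the round: it emits a stream, and the link delivers a prefix. The two ends may share a fresh random seed in each round. This seed must be independent of the history up to and including $u^k$ and $\gamma_k$. Subject to that, inputs and budgets may be chosen adaptively, as they are in training.

\subsection{Two Indices of a Trace}
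Fix $\sigma>1$. A subset $F$ of an interval of rounds $I=[a,b]$ is \textbf{$\sigma$-thin} if
\[
\sigma\, c(F\cap[a,k])\le c([a,k])\qquad\text{for all }k\in I .
\]
In particular $a\notin F$. The \textbf{fluctuation index} is
\[
\kappa_\sigma=\max\left\{\frac{\gamma(I)}{\gamma(I\setminus F)}:\ I\text{ an interval},\ F\subseteq I\text{ is $\sigma$-thin}\right\}.
\]
It is large when rounds with a small share of the bandwidth carry almost all of the step size. The \textbf{drop index} $D_\sigma\le\kappa_\sigma$ is the same maximum with $F$ restricted to suffixes of $I$. A suffix is thin exactly when $\sigma c(F)\le c(I)$. The two indices are one-sided analogues of the $A_\infty$ and doubling constants of a weight~\cite{coifman}.

\subsection{Anchor: Matching Hindsight}
Both ends maintain a probability distribution $P$ on message histories $\bmu=(\mu^1,\dots,\mu^k)$. Almost all bits are spent on random hashes, called \emph{tests}, which raise the probability of histories that agree with the input. A reference path loses at most $c_k$ bits of log-probability when round $k$ starts. A round of successful tests returns more than that. Since probabilities are at most one, such rounds form a thin set.

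Tests separate histories at widely different distances from the input, but we need to control much finer changes in the error. We therefore test \emph{increments}, measured from an average of earlier rounds in which the estimate was good.

Let $\lambda_\ell=\delta(1+\theta)^\ell$ be a grid of error levels. Every finished round $i$ has a \emph{label} $\ell_i$, known to both ends, with $\norm{\hat u^i-u^i}\le\lambda_{\ell_i}$. For round $k$ and level $\ell$, let $j(k,\ell)$ be the largest $j\in[1,k-1]$ for which
\begin{equation}\label{eq:anchor}
A=\{i\in[j,k-1]:\ell_i\le\ell\}\qquad\text{satisfies}\qquad\gamma(A)\ge\theta\,\gamma([j,k]).
\end{equation}
We call this $A$ the \emph{anchor} and write $\langle z\rangle_\ell=\sum_{i\in A}\gamma_iz^i/\gamma(A)$ for a sequence $z$. If there is no such $j$, put $j(k,\ell)=0$ and $\langle z\rangle_\ell=0$. The observed and predicted increments are
\[
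y_\ell=u^k-\langle u\rangle_\ell,\qquad Y_\ell(\bmu)=h^k-\langle h\rangle_\ell ,
\]
where $h$ is the sequence of partial sums of $\bmu$. The vector $Y_\ell(\bmu)$ depends only on the messages in the \emph{window} $(j(k,\ell),k]$. Windows shrink as $\ell$ grows. Level $\ell$ is \emph{resolved} if
\begin{equation}\label{eq:resolved}
P\big(\norm{Y_\ell-y_\ell}\le\theta\lambda_\ell/2\big)\ge2^{-s},
\end{equation}
where $s$ is the payload size of a packet. In that case one packet, the \emph{report}, describes $u^k$ to accuracy $\lambda_{\ell+1}$. Algorithm~\ref{alg:anchor} works downward through the levels. Appendix~\ref{app:alg} specifies the parameters and packets.

\begin{algorithm}[h]
\caption{Anchor, round $k$}\label{alg:anchor}
\begin{algorithmic}[1]
\State Extend $P$ by an independent message $\mu^k\in\cM_k$ with probability proportional to $2^{-|\mu^k|}$
\State Set $\ell$ to the top level $\bar\ell$; store the default report, with estimate $0$ and label $\bar\ell+2$
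\For{slot $t=1,\dots,c_{\max}$, until the link cuts the stream}
\While{$\ell\ge0$ and level $\ell$ is resolved}
\State Store the report for level $\ell$, with label $\ell+1$; set $\ell\gets\ell-1$
\EndWhile
\State If $\ell\ge0$, send a test for level $\ell$ and update $P$; otherwise send a dummy packet
\State If $t$ is a multiple of $1/\eta$, send the most recently stored report
\EndFor
\State Both ends discard all packets and updates after the last complete report delivered
\State That report determines $\hat u^k$ and $\ell_k$
\end{algorithmic}
\end{algorithm}

\paragraph{Theory.}
Our main result follows. Its proof is in Appendices~\ref{app:basic}--\ref{app:main}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\sigma>1$, $\kappa\ge1$, $\eps,\beta\in(0,1]$ and $R\ge2\delta>0$. Suppose that $\kappa_\sigma\le\kappa$ and that, in every round, $\norm{u^k}\le R$ and
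\begin{equation}\label{eq:cmin}
\frac{C}{\eps^{3}}\left(\sigma+\log\frac{Kc_{\max}\kappa\log(R/\delta)}{\beta}\right)\le c_k\le c_{\max}.
\end{equation}
Then, for every format, the rateless code Anchor at speed $(1+\eps)\sigma$ satisfies
\[
\err(\hat u)\le C\,\frac{\kappa^5}{\eps^{3}}\,\OPT+4\delta^2\Gamma
\]
with probability at least $1-\beta$.
\end{theorem}

The minimum budget in \eqref{eq:cmin} does not involve $d$. It depends on the precision $\delta$ only through $\log\log(R/\delta)$, so taking $\delta=2^{-K}R$ costs nothing in order. The optimum is taken after the run, on the inputs and budgets that actually occurred.

\subsection{Pyramid: Every Trace}
Some dependence on the trace is unavoidable, even with a perfect bandwidth forecast.

\begin{theorem}\label{thm:lower}
Fix $\sigma>1$, step sizes, and a trace with $c_k\ge16\sigma/(\sigma-1)$ for all $k$. There are a dimension and a format such that every online code of speed $\sigma$, even one that knows the trace, has an input with $\OPT>0$ on which
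\[
\err(\hat u)\ge\frac{D_{2\sigma-1}-1}{16}\,\OPT
\]
with probability at least $1/2$.
\end{theorem}

The converse holds up to logarithms. Pyramid averages the input over windows of geometrically increasing length, where length is measured in bits of bandwidth. It compresses the difference between each two consecutive averages on a separate channel.

\begin{theorem}\label{thm:pyr}
Let $\sigma\ge2$ and $J$ be integers with $2^J\ge4(\sigma+1)\,c([1,K])$. Pyramid is deterministic and rateless, has speed $4(\sigma+1)J$, and for every format and input satisfies
\[
\err(\hat u)\le8(\sigma+1)J^2D_\sigma\,\OPT .
\]
The same holds when messages are sparse real vectors and budgets count coordinates. Pyramid then needs only averaging and Top$K$ selection.
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:pyr}. Together they give a characterization. Take any family of traces and step sizes with $c_k\ge32$, and measure logarithms in the total budget. \emph{Polylogarithmic speed suffices for a polylogarithmic competitive ratio on all formats if and only if $D_\sigma$ is polylogarithmic for some polylogarithmic $\sigma$.}

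\subsection{Convergence}
Each worker may have its own trace and format. Let $\OPT_m$ be the hindsight optimum for the stream $u_m^k=\nabla f_m(x^k)$.

\begin{theorem}\label{thm:conv}
Let $f\ge f^{\inf}$ have an $L$-Lipschitz gradient. Consider a run of \eqref{eq:step} in which $\err(\hat u_m)\le\rho\,\OPT_m+\zeta\Gamma$ for each worker. Suppose that
\begin{equation}\label{eq:Lambda}
\sum_mw_m\OPT_m\le\Lambda^2\sum_{k=1}^K\gamma_k\norm{x^{k+1}-x^k}^2+\zeta_0\Gamma
\end{equation}
and $\gamma_k\le1/(L+\sqrt\rho\,\Lambda)$ for all $k$. Then
\[
\frac1\Gamma\sum_{k=1}^K\gamma_k\norm{\nabla f(x^k)}^2\le\frac{2(f(x^1)-f^{\inf})}{\Gamma}+\rho\zeta_0+\zeta .
\]
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:pyr} supply $\rho$ and $\zeta$. With the largest allowed constant step, the leading term is $O((L+\sqrt\rho\Lambda)(f(x^1)-f^{\inf})/K)$. An analysis of EF21 type proves \eqref{eq:Lambda} for one particular online rule. Here it is enough that good messages \emph{exist}, and the code need not be told how to find them.

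\section{Evaluation}
Our evaluation is analytical. The propositions of this section are proved in Appendix~\ref{app:rest}.

\subsection{Bandwidth Patterns}
\begin{proposition}\label{prop:traces}
Let $\sigma>1$.
\begin{enumerate}
\item[(a)] If $\gamma_k/c_k$ is nonincreasing, then $\kappa_\sigma\le\sigma/(\sigma-1)$.
\item[(b)] If $\gamma_k$ is constant and $c_k=\lceil B_1\sin^2(\varphi k+\psi)+B_0\rceil$ with $B_1\ge0$ and $B_0>0$, then $\kappa_\sigma\le41\sigma/(\sigma-1)$.
\item[(c)] If $\gamma_k$ is constant, $c_1=Qc$, $c_2=\dots=c_K=c$ and $K>Q/(\sigma-1)$, then $D_\sigma\ge Q/(\sigma-1)$.
\end{enumerate}
\end{proposition}

Pattern (b) is the bandwidth model of~\cite{kimad}, without noise, sampled once per round.

\begin{corollary}\label{cor:main}
In cases (a) and (b), under the bounds on inputs and budgets in Theorem~\ref{thm:main}, Anchor at speed $1+\eps$ satisfies
\[
\err(\hat u)\le O(\eps^{-8})\,\OPT+4\delta^2\Gamma
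\]
with probability at least $1-\beta$. As $\eps\to0$, a ratio of $\Omega(1/\eps)$ is necessary, even for constant steps and constant budgets.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps/2$ and $\sigma=(1+\eps)/(1+\eps/2)$, for which $\sigma/(\sigma-1)\le4/\eps$. For necessity, use Theorem~\ref{thm:lower} and case (c) with $Q=1$.
\end{proof}

The range of the bandwidth is thus a poor measure of difficulty. A sinusoid may span any range at bounded cost. An abrupt, lasting drop by a factor $Q$ forces a ratio of $\Omega(Q/\eps)$ at a constant step size. By (a), scaling the step size with the bandwidth restores a bounded ratio on every trace, although that schedule does require knowing the current budget.

\subsection{A Synthetic Quadratic}\label{sec:quad}
On a single layer with sparse messages, minimizing the current error means running EF21 with Top$K$. No tuning of its step size repairs the following example.

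\begin{proposition}\label{prop:quad}
For every integer $\omega\ge2$ there are $q=O(\log\omega)$ and a two-worker quadratic problem in dimension $(\omega+1)q$, with $f$ strongly convex and $\norm{\nabla f(x^1)}=1$, such that the following holds. Start from exact gradient estimates and allow each worker $q$ coordinates per round. For all $k\le\omega^{3/2}/2$:
\begin{enumerate}
\item[(a)] EF21 with Top$q$ has $\norm{\nabla f(x^k)}^2\ge1/10$, for every constant step size;
\item[(b)] Pyramid, with a suitable constant step size, has $\frac1k\sum_{i\le k}\norm{\nabla f(x^i)}^2=O(\omega\log^2\omega/k)$.
\end{enumerate}
\end{proposition}

\section{Limitations and Future Work}
Anchor stores a distribution over all message histories, has large constants, and needs an upper bound on the fluctuation index. We do not know an efficient code with its guarantee. The exponent of $1/\eps$ in Corollary~\ref{cor:main} lies between $1$ and $8$. Without logarithmic slack, a gap remains between the sufficient index $\kappa_\sigma$ and the necessary index $D_\sigma$.

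Both codes use a richer decoder than the additive one of the benchmark. Some restriction on the benchmark is needed: a decoder that could store bits and release them later would have zero error on the instance of Theorem~\ref{thm:lower}. Finally, the comparison is on the realized gradient stream. Another compressor would have produced a different trajectory, and we do not compare with that trajectory.

\section{Conclusion}
When bandwidth fluctuates regularly, or the step size follows it, a small margin in every round makes up for not knowing future gradients, up to a constant factor in total error. This holds for every message format. Up to logarithms, the only obstacle is a sharp drop in bandwidth that the step size ignores.

\appendix
\section{Anchor Algorithm with Explanation}\label{app:alg}
\paragraph{Parameters.}
Set
\[
\eta=\frac1{\lceil24/\eps\rceil},\qquad\theta=\frac1{4\kappa},\qquad\bar\ell=\left\lceil\log_{1+\theta}\frac R\delta\right\rceil .
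\]
Let $s$ be the least multiple of $1/\eta$ with
\begin{equation}\label{eq:s}
\eta s\ge\max\left\{2\sigma,\ \log\frac{5K^2c_{\max}(\bar\ell+2)}{\beta}\right\}.
\end{equation}
For large enough $C$, condition \eqref{eq:cmin} gives $s\le\eta^2c_k$. Every packet has $s$ payload bits and $\eta s$ header bits. The header holds a level, or a symbol for ``none'', and a slot number. The position of a packet in the stream determines whether it is a report.

\paragraph{Reports.}
Let $\tau=\theta\lambda_\ell/2$. By a fixed rule, choose a maximal family of disjoint closed balls of radius $\tau$, each containing $Y_\ell$ with $P$-probability at least $2^{-s}$. There are at most $2^s$ such balls. If \eqref{eq:resolved} holds, the ball $B(y_\ell,\tau)$ meets one of them, whose center $z$ satisfies $\norm{z-y_\ell}\le\theta\lambda_\ell$.

The report names $z$, the level, and the slot in which it was stored. The receiver knows the distribution $P$ at the start of that slot, so it can recover $z$. It outputs $\hat u^k=\langle\hat u\rangle_\ell+z$. All rounds of the anchor have label at most $\ell$, so by induction on $k$,
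\[
\norm{\hat u^k-u^k}\le\norm{\langle\hat u-u\rangle_\ell}+\norm{z-y_\ell}\le\lambda_\ell+\theta\lambda_\ell=\lambda_{\ell+1}.
\]
The default report has error at most $R\le\lambda_{\bar\ell}$. Hence, for every outcome of the seeds,
\begin{equation}\label{eq:label}
\norm{\hat u^k-u^k}\le\lambda_{\ell_k},\qquad1\le\ell_k\le\bar\ell+2 .
\end{equation}

\paragraph{Tests.}
A test combines a random projection~\cite{jl}, random binning~\cite{sw} and a Poisson codebook, as in~\cite{poisson}. For each slot, the seed provides independently:
\begin{itemize}
\item a matrix $G\in\R^{s\times d}$ with independent $N(0,1/s)$ entries;
\item $2^s$ independent homogeneous Poisson processes $\Pi_i$ on $\R^s$, each with mean $2^{-(1-\eta)s}$ points in a unit ball.
\end{itemize}
Put $\Phi=10G/\tau$. The sender transmits the least $i$ such that $\Pi_i$ meets $B(\Phi y_\ell,1)$, or $i=1$ if there is none. Both ends form
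\[
W=\{\bmu:\ \Pi_i\text{ meets }B(\Phi Y_\ell(\bmu),1+\eta)\}
\]
and replace $P$ by $\frac12P+\frac12P(\,\cdot\mid W)$. If $P(W)=0$, they leave $P$ unchanged.

\paragraph{Retained slots.}
Let $n_k$ be the number of slots up to the last delivered report of round $k$. A group of $1/\eta$ slots with its report takes $(1+\eta)^2s/\eta\le c_k$ bits, so at least one report arrives. Counting complete groups gives
\begin{equation}\label{eq:slots}
n_k\le\frac{2\sigma c_k}{s}\le\eta c_k,\qquad
s\,n_k\ge\frac{(1+\eps)\sigma c_k}{(1+\eta)^2}-\frac s\eta\ge(1+8\eta)\,\sigma c_k .
\end{equation}
The last step uses $(1+9\eta)(1+\eta)^2\le1+12\eta\le1+\eps$ and $s/\eta\le\eta c_k$.

Whenever a packet is sent, the stored label equals the current level plus two, and the current level never increases. Therefore
\begin{equation}\label{eq:busy}
\text{if }\ell_k\ge2,\text{ all $n_k$ retained slots hold tests of level at least }\ell_k-2 .
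\end{equation}

\section{Basic Inequalities}\label{app:basic}
\subsection{Gaussian Projections}
For a unit vector $v$, the variable $s\norm{Gv}^2$ is chi-squared with $s$ degrees of freedom. The Chernoff bound $(xe^{1-x})^{s/2}$ applies to $\Pr[\norm{Gv}^2\le x]$ for $x<1$ and to $\Pr[\norm{Gv}^2\ge x]$ for $x>1$. Since $0.09e<1/4$, and $xe^{1-x}\le2^{-x}$ for $x\ge12$,
\begin{equation}\label{eq:chi}
\Pr[\norm{Gv}\le0.3]\le2^{-s},\qquad\Pr[\norm{Gv}^2\ge2/\eta]\le2^{-s/\eta}.
\end{equation}

\subsection{The Maximal Inequality}
For $\nu_k\ge0$, let $\nu_k^*=\max_{j\le k}\sum_{i=j}^k\gamma_i\nu_i/\gamma([j,k])$. The one-sided Hardy--Littlewood inequality states that
\begin{equation}\label{eq:max}
\sum_k\gamma_k(\nu_k^*)^2\le4\sum_k\gamma_k\nu_k^2 .
\end{equation}
We recall the proof. For $x>0$, take the largest $k$ with $\nu_k^*>x$ and the shortest $[j,k]$ whose weighted average exceeds $x$. Every prefix of this interval also has average above $x$, so the interval lies in $\{\nu^*>x\}$. Repeating to the left of $j$ gives $x\,\gamma(\{\nu^*>x\})\le\sum_{k:\nu_k^*>x}\gamma_k\nu_k$. Integrate over $x$ and apply Cauchy--Schwarz.

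\section{Technical Lemmas}
For the analysis, let the sender generate all $c_{\max}$ slots in each round, whether or not they are delivered. Call a test \emph{sound} if some $\Pi_i$ meets $B(\Phi y_\ell,1)$ and $P(W)\le2^{-(1-4\eta)s}$.

\begin{lemma}[Soundness]\label{lem:sound}
Given the past, each test is sound with probability at least $1-4\cdot2^{-\eta s}$.
\end{lemma}
\begin{proof}
No process meets the ball with probability $\exp(-2^{\eta s})\le2^{-\eta s}$.

The tested level is unresolved, so histories with $\norm{Y_\ell-y_\ell}\le\tau$ have total mass below $2^{-s}$. Fix any other history. By \eqref{eq:chi}, $\norm{\Phi(Y_\ell-y_\ell)}>3$ except with probability $2^{-s}$. Condition on such a $G$. The balls $B(\Phi y_\ell,1)$ and $B(\Phi Y_\ell,1+\eta)$ are then disjoint. The transmitted index depends only on the processes inside the first ball, so it is independent of the processes inside the second. The history therefore lies in $W$ with probability at most
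\[
(1+\eta)^s\,2^{-(1-\eta)s}\le2^{-(1-3\eta)s}.
\]
Thus $\mathbb E\,P(W)\le3\cdot2^{-(1-3\eta)s}$, and Markov's inequality completes the proof.
\end{proof}

Fix an interval $I$ and messages $\mu^I=(\mu^k)_{k\in I}$, of total length $|\mu^I|$. A test of level $\ell$ is \emph{relevant} to $\mu^I$ if its window lies in $I$ and
\begin{equation}\label{eq:relevant}
\norm{Y_\ell(\mu^I)-y_\ell}\le\theta\eta^{3/2}\lambda_\ell/30 .
\end{equation}
The condition on the window makes $Y_\ell(\mu^I)$ well defined. A relevant test is \emph{distorted} if $\norm{\Phi(Y_\ell(\mu^I)-y_\ell)}>\eta$. The next lemma covers all message sequences at once, which lets us choose the reference path in hindsight.

\begin{lemma}[Few distortions]\label{lem:dist}
With probability at least $1-K^22^{-s}$, the following holds for every interval $I$ and every $\mu^I$ with $|\mu^I|\le c(I)$. The number $Z$ of retained tests that are distorted for $\mu^I$ satisfies $sZ\le2\eta\,c(I)$.
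\end{lemma}
\begin{proof}
Fix $I$, an arbitrary $\mu^I$, and positive integers $(n'_k)_{k\in I}$ with sum $n'$. Let $Z'$ count the distorted tests among the first $n'_k$ slots of the rounds $k\in I$.

Relevance is determined before the randomness of a test is drawn. For a relevant test, distortion requires $\norm{Gv}^2>9/(4\eta)$ for a unit vector $v$ determined by the past. By \eqref{eq:chi}, this has conditional probability at most $2^{-s/\eta}$. Each slot therefore multiplies $2^{sZ'/\eta}$ by a factor of conditional mean at most $2$. Hence $\mathbb E\,2^{sZ'/\eta}\le2^{n'}$, and
\[
\Pr\big[sZ'/\eta\ge|\mu^I|+2n'+s\big]\le2^{-|\mu^I|}\,2^{-n'}\,2^{-s}.
\]
Sum over $\mu^I$ by Kraft's inequality, over $(n'_k)$ by $\sum_{n\ge1}2^{-n}=1$, and over at most $K^2$ intervals. Outside an event of probability $K^22^{-s}$ we may take $n'_k=n_k$. Then \eqref{eq:slots} and $s\le\eta^2c(I)$ give $sZ\le\eta(1+2\eta+\eta^2)c(I)\le2\eta\,c(I)$.
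\end{proof}

Let $\mathcal G$ be the event that every test is sound and the conclusion of Lemma~\ref{lem:dist} holds. By \eqref{eq:s},
\[
\Pr[\mathcal G]\ge1-4Kc_{\max}2^{-\eta s}-K^22^{-s}\ge1-\beta .
\]
The next argument is a local version of the weighted-majority mistake bound~\cite{wm}.

\begin{lemma}[Counting]\label{lem:count}
Assume $\mathcal G$. Let $I=[a,b]$ and $|\mu^I|\le c(I)$. Let $F\subseteq I$ be a set of rounds in which every retained slot holds a test relevant to $\mu^I$. Then $\sigma c(F)\le c(I)$.
\end{lemma}
\begin{proof}
During round $k\in I$, let $p$ be the $P$-mass of the histories whose messages in $[a,k]$ agree with $\mu^I$. Before round $a$, put $p=1$. By Kraft's inequality, the extension at the start of round $k$ multiplies $p$ by at least $2^{-|\mu^k|}$. Any test multiplies $p$ by at least $1/2$.

Consider a relevant, undistorted test. All histories counted in $p$ have the same value of $Y_\ell$, because the window lies in $I$. The transmitted process has a point within $1$ of $\Phi y_\ell$, and hence within $1+\eta$ of $\Phi Y_\ell$. So all these histories lie in $W$, and the test multiplies $p$ by at least $\frac12\,2^{(1-4\eta)s}$.

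At least $n_F-Z$ retained tests are of this kind, where $n_F=\sum_{k\in F}n_k$. Since $p\le1$ at the end of round $b$,
\[
(1-4\eta)\,s\,(n_F-Z)\le|\mu^I|+\sum_{k\in I}n_k\le(1+\eta)\,c(I).
\]
For $\eta\le1/24$ we have $(1+\eta)/(1-4\eta)\le1+6\eta$. With Lemma~\ref{lem:dist}, this gives $sn_F\le(1+8\eta)c(I)$. By \eqref{eq:slots}, $sn_F\ge(1+8\eta)\sigma c(F)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Assume $\mathcal G$, and let $h$ be an optimal reference path, with messages $\bmu$. Define
\[
\nu_k=\norm{h^k-u^k},\qquad\chi=\frac{\theta^2\eta^{3/2}}{60},\qquad H_\ell=\{k:\ell_k>\ell\},\qquad N_\ell=\gamma(H_\ell).
\]
We prove a good-$\lambda$ inequality, in the sense of Burkholder and Gundy~\cite{bg}, and then sum it. In the first two steps, fix $0\le\ell\le\bar\ell$.

\paragraph{STEP 1: WINDOWS BARELY ENLARGE THE SET OF LARGE ERRORS.}
Let $U=\bigcup_{k\in H_\ell}(j(k,\ell),k]$. Take $k\in H_\ell$ and $i\in(j(k,\ell),k]$. The maximality in \eqref{eq:anchor} gives
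\[
\gamma([i,k]\cap H_\ell)\ge(1-\theta)\,\gamma([i,k]),
\]
where the case $i=k$ is immediate. Repeatedly choose the least uncovered $i\in U$ and one such interval $[i,k]$. The chosen intervals are disjoint and cover $U$. Hence
\begin{equation}\label{eq:U}
\gamma(U)\le N_\ell/(1-\theta).
\end{equation}

\paragraph{STEP 2: THE NEXT LEVEL IS THIN.}
Let $F=\{k\in H_{\ell+1}:\nu_k^*\le\chi\lambda_\ell\}$, a subset of $U$. Let $[a,b]$ be a maximal interval of $U$, and take $k\in F\cap[a,b]$.

Since $\ell_k\ge\ell+2$, statement \eqref{eq:busy} shows that each retained slot of round $k$ holds a test of some level $\ell'\ge\ell$. Its window is contained in $(j(k,\ell),k]$, and therefore in $[a,k]$. By the density condition in \eqref{eq:anchor},
\[
\norm{Y_{\ell'}(\bmu)-y_{\ell'}}\le\nu_k+\langle\nu\rangle_{\ell'}\le\nu_k^*+\frac{\nu_k^*}{\theta}\le\frac{2\chi\lambda_\ell}{\theta}\le\frac{\theta\eta^{3/2}\lambda_{\ell'}}{30}.
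\]
So the test is relevant to $\mu^{[a,k']}$ for every $k'\in[k,b]$.

Lemma~\ref{lem:count}, applied to every prefix of $[a,b]$, now shows that $F\cap[a,b]$ is $\sigma$-thin in $[a,b]$. Thus $\gamma(F\cap[a,b])\le(1-1/\kappa)\gamma([a,b])$. Sum over the maximal intervals and use \eqref{eq:U} and $1/\kappa=4\theta$:
\begin{equation}\label{eq:good}
N_{\ell+1}\le\frac{1-4\theta}{1-\theta}\,N_\ell+\gamma(\{k:\nu_k^*>\chi\lambda_\ell\}).
\end{equation}

\paragraph{STEP 3: SUMMING OVER LEVELS.}
Let $\Sigma=\sum_{\ell=0}^{\bar\ell+1}\lambda_\ell^2N_\ell$, and note that $N_0=\Gamma$. Since $\theta\le1/4$,
\[
(1+\theta)^2(1-4\theta)\le(1-\theta)^2,\qquad(1+\theta)^2\le2,\qquad\sum_{\ell:\lambda_\ell<x}\lambda_\ell^2\le\frac{x^2}{\theta}.
\]
Multiply \eqref{eq:good} by $\lambda_{\ell+1}^2$ and sum over $0\le\ell\le\bar\ell$. This gives
\[
\Sigma-\delta^2\Gamma\le(1-\theta)\Sigma+\frac2{\theta\chi^2}\sum_k\gamma_k(\nu_k^*)^2 .
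\]
By \eqref{eq:max}, $\theta\Sigma\le\delta^2\Gamma+8\,\OPT/(\theta\chi^2)$. Finally, \eqref{eq:label} yields
\[
\err(\hat u)\le\sum_k\gamma_k\lambda_{\ell_k}^2=\delta^2\Gamma+(2\theta+\theta^2)\Sigma\le4\delta^2\Gamma+\frac{24}{\theta\chi^2}\,\OPT .
\]
The last coefficient is $O(\theta^{-5}\eta^{-3})=O(\kappa^5\eps^{-3})$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $I=[a,b]$ and its suffix $F=(j,b]$ attain $D_{2\sigma-1}$, and put $E=[a,j]$. Then $\gamma(F)/\gamma(E)=D_{2\sigma-1}-1$, and thinness gives $(\sigma-1)c(F)\le c(E)/2$. It follows that $c(I)\le\frac{\sigma}{\sigma-1}c(E)$, so the assumption on the budgets gives $|I|\le c(E)/16$.

For $i\in I$, let $\cM_i$ consist of $2^{c_i}$ vectors of norm $\sqrt{c_i}$, each encoded by $c_i$ bits. Take all these vectors, over all $i$, to be mutually orthogonal. For $i\notin I$, let $\cM_i=\{0\}$. Draw the messages $\mu^i$ independently and uniformly, and let $h$ be their path. Set $u^k=0$ for $k\le j$ and $u^k=h^k$ for $k>j$. Then
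\[
0<\OPT\le c(E)\,\gamma(E).
\]

Fix the seeds and a round $k\in F$. The bits sent up to round $j$ do not depend on the messages. So $\hat u^k$ takes at most $2^{\sigma c((j,k])}$ values. For each $i\in[a,k]$, guess $\mu^i$ as the element of $\cM_i$ nearest to the projection of $\hat u^k$ on the span of $\cM_i$. A wrong guess contributes at least $c_i/2$ to $\norm{\hat u^k-u^k}^2$.

A fixed list of guesses is correct on a fixed set $S$ with probability $2^{-c(S)}$. By a union bound over outputs and sets, the wrongly guessed rounds have total budget below $c(E)/4$ with probability at most
\[
2^{\sigma c((j,k])}\cdot2^{|I|}\cdot2^{-c([a,k])+c(E)/4}\le2^{-3c(E)/16}\le\tfrac14 .
\]
Thus each $k\in F$ has squared error at least $c(E)/8$ with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ this happens on a set of weight at least $\gamma(F)/2$. In that case
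\[
\err(\hat u)\ge\frac{c(E)\gamma(F)}{16}\ge\frac{D_{2\sigma-1}-1}{16}\,\OPT .
\]
Averaging over the messages gives a fixed input with the same probability bound. \qed

\section{Pyramid and the Proof of Theorem~\ref{thm:pyr}}\label{app:pyr}
The construction is a causal, weighted form of the Laplacian pyramid~\cite{burt}. Put $T=4(\sigma+1)$ and $t_k=T\,c([1,k])$, with $t_0=0$. The sender interleaves $J$ channels, numbered $0,\dots,J-1$. On each channel, round $k$ carries the positions $(t_{k-1},t_k]$.

For a multiple $p$ of $2^j$ with $p\ge\sigma2^{j+1}$, let $E_{j,p}$ be the set of rounds whose positions meet $(p-\sigma2^{j+1},p]$. Let $S_{j,p}z$ be the $\gamma$-weighted average of a sequence $z$ over $E_{j,p}$. For smaller $p$, put $S_{j,p}z=0$. At scale $j$, round $k$ \emph{uses}
\[
p_j(k)=2^j(\lfloor t_k/2^j\rfloor-1),\qquad\text{so that}\qquad2^j\le t_k-p_j(k)<2^{j+1}.
\]
Write $(S_jz)^k=S_{j,p_j(k)}z$. We have $S_0z=z$, since every round has at least $T$ positions, and $S_Jz=0$. Hence
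\[
u=\sum_{j<J}(S_j-S_{j+1})u .
\]
The value $p=p_j(k)$ determines $p'=p_{j+1}(k)=2^{j+1}(\lfloor(p+2^j)/2^{j+1}\rfloor-1)$, and $p'\le p$.

\paragraph{The code.}
For a path $h$, the vector $S_{j,p}h-S_{j+1,p'}h$ is a linear combination of its messages. The coefficients are known to both ends once position $p$ is reached. The rounds involved begin just after the first round of $E_{j+1,p'}$, or at round $1$ if $p'<\sigma2^{j+2}$. They end with the round containing $p$.

For each positive multiple $p$ of $2^j$, the sender considers all lists of messages for these rounds with total length at most $2^j$. It picks the list whose combination is nearest to $S_{j,p}u-S_{j+1,p'}u$, and sends it in the positions $(p,p+2^j]$ of channel $j$. If no list fits, it sends padding. For $p\le0$ the combination is zero and nothing is sent.

The receiver's output $\hat u^k$ is the sum over $j$ of the combinations sent for $p_j(k)$. All of them have arrived by position $t_k$.

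\paragraph{The error.}
Let $h$ be optimal and $z=u-h$. If $p=p_j(k)$, the rounds involved lie within the positions $(t_k-T2^j,t_k]$. Their budgets sum to at most $2^j$, so the messages of $h$ form an admissible list. Consequently
\begin{equation}\label{eq:pyr}
\norm{\hat u^k-u^k}\le\sum_{j<J}\norm{(S_jz)^k-(S_{j+1}z)^k}.
\end{equation}
When budgets count coordinates, the combination for $h$ has at most $2^j$ nonzero entries. Sending the $2^j$ largest entries of the target then also gives \eqref{eq:pyr}.

Fix $j$ and a value $p\ge\sigma2^{j+1}$ that some round uses. Let $E=E_{j,p}$, and let $F$ consist of the later rounds $k$ with $t_k<p+2^{j+1}$. Then $Tc(E)\ge\sigma2^{j+1}$ and $Tc(F)\le2^{j+1}$, so $F$ is a $\sigma$-thin suffix of $E\cup F$. Every round that uses $p$ lies in $E\cup F$. By Jensen's inequality,
\[
\sum_{k:\,p_j(k)=p}\gamma_k\norm{S_{j,p}z}^2\le\frac{\gamma(E\cup F)}{\gamma(E)}\sum_{i\in E}\gamma_i\norm{z^i}^2\le D_\sigma\sum_{i\in E}\gamma_i\norm{z^i}^2 .
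\]
If $i\in E_{j,p}$ and round $k$ uses $p$, then $i\le k$, and so $t_i-2^{j+1}<p<t_i+\sigma2^{j+1}$. For each $i$, at most $2\sigma+2$ multiples of $2^j$ satisfy this. Therefore
\[
\sum_k\gamma_k\norm{(S_jz)^k}^2\le2(\sigma+1)D_\sigma\,\OPT .
\]
Minkowski's inequality in \eqref{eq:pyr} gives $\err(\hat u)\le(2J)^2\cdot2(\sigma+1)D_\sigma\,\OPT$. \qed

\section{Remaining Proofs}\label{app:rest}
\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\hat u^k=\sum_mw_m\hat u_m^k$. The standard descent lemma (see~\cite{ef21,kimad}) states that
\[
f(x^{k+1})\le f(x^k)-\frac{\gamma_k}2\norm{\nabla f(x^k)}^2-\Big(\frac1{2\gamma_k}-\frac L2\Big)\norm{x^{k+1}-x^k}^2+\frac{\gamma_k}2\norm{\hat u^k-\nabla f(x^k)}^2 .
\]
Sum over $k$, apply Jensen's inequality over the workers, and insert both hypotheses:
\[
\sum_k\gamma_k\norm{\nabla f(x^k)}^2\le2(f(x^1)-f^{\inf})+(\rho\zeta_0+\zeta)\Gamma-\sum_k\Big(\frac1{\gamma_k}-L-\rho\Lambda^2\gamma_k\Big)\norm{x^{k+1}-x^k}^2 .
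\]
The step-size condition makes every coefficient in the last sum nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:traces}]
Let $F$ be $\sigma$-thin in $I$.

(a) On $I$, the sequence $\gamma_k/c_k$ is a nonnegative combination of indicators of prefixes. Thinness therefore gives $\sigma\gamma(F)\le\gamma(I)$.

(b) The sequence $z_k=\sin(\varphi k+\psi)$ satisfies $z_k=2\cos(j\varphi)z_{k+j}-z_{k+2j}$, so $z_k^2\le5(z_{k+j}^2+z_{k+2j}^2)$. For $k\in I$, at least $|I|/4$ integers $j$ have $k+2j\in I$. Summing over them gives $z_k^2\le40|I|^{-1}\sum_{i\in I}z_i^2$. After rounding, $\max_{k\in I}c_k\le41c(I)/|I|$. Hence
\[
(1-1/\sigma)\,c(I)\le c(I\setminus F)\le41\,c(I)\,|I\setminus F|/|I| .
\]

(c) Take $I=[1,1+\lfloor Q/(\sigma-1)\rfloor]$ and $F=I\setminus\{1\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
Let $K=\lfloor\omega^{3/2}/2\rfloor$, $J=\lceil\log(24K)\rceil$ and $q=24J$. Write $x=(y,z)\in\R^q\times\R^{\omega q}$. Let $a$ and $b$ be the unit vectors with equal positive entries in the two blocks. Let $B$ be diagonal, with half of its entries $1/\omega$ and half $2/\omega$. Take $w_1=w_2=1/2$ and
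\[
f_{1,2}(y,z)=\tfrac12\norm y^2+\tfrac12z^\top Bz\pm\langle a,y\rangle\langle b,z\rangle,\qquad x^1=(0,B^{-1}b).
\]
Then $L=1$, $f(x^1)-f^{\inf}=3\omega/8$, and $\nabla f_{1,2}(0,z)=(\pm\langle b,z\rangle a,Bz)$.

(a) We show by induction that $x^k=(0,z^1-(k-1)\gamma b)$ and $\hat u_{1,2}^k=(\pm\langle b,z^k\rangle a,b)$ for $k\le K$. Given this for some $k<K$, the formula for $x^{k+1}$ follows from \eqref{eq:step}. In round $k+1$, the first $q$ residual entries have magnitude $\gamma/\sqrt q$. The others have magnitude at most $2k\gamma/(\omega^{3/2}\sqrt q)$, which is smaller. So Top$q$ refreshes exactly the first block, completing the induction. With $t=(k-1)\gamma/\omega$,
\[
\norm{\nabla f(x^k)}^2=\tfrac12\big[(1-t)^2+(1-2t)^2\big]\ge\tfrac1{10}.
\]

(b) Run Pyramid with $\sigma=2$ and $c_k=2$, breaking ties by coordinate index. It sends $q$ coordinates per round. Since $D_2\le2$, Theorem~\ref{thm:pyr} gives $\rho=48J^2$ on every prefix of the run. Pyramid commutes with sign changes of coordinates. The workers' estimates therefore cancel in the first block, and $y^k=0$ throughout.

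As a reference, run EF21 with Top$1$ separately in each block. On a block of dimension $n$ with input increments of norm $r_k$, its error obeys $e_1=0$ and $e_k\le\sqrt{1-1/n}\,(e_{k-1}+r_k)$. Hence $\sum_ke_k^2\le4n^2\sum_kr_k^2$. In the first block $r_k\le\norm{x^k-x^{k-1}}$, and in the second $r_k\le(2/\omega)\norm{x^k-x^{k-1}}$. So \eqref{eq:Lambda} holds on every prefix with $\Lambda^2=20q^2$ and $\zeta_0=0$. Apply Theorem~\ref{thm:conv} with $\gamma=1/(1+\sqrt\rho\,\Lambda)=\Theta(J^{-2})$.
\end{proof}

\end{document}
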